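# The quantum resource theory of causal influence: signalling and one-time pads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic map says how one variable can signal to another, while a probability distribution over functions says how the first influences the second. Ansanelli et al. built a resource theory of such distributions and asked for its quantum generalization. We construct one, and show that it differs from quantum Shannon theory by a single classical resource, the one-time pad. First, we identify the quantum analogue of a distribution over functions. We then prove a reverse Shannon theorem for it: many copies of any finite-dimensional mechanism, counterfactuals included, can be simulated by one-time pads together with communication at the entanglement-assisted capacity of its channel. A mechanism that does not signal can be built exactly from pads alone, and any mechanism with causal influence yields pads at a positive rate. Hence there are exactly three classes of resources under conversion at positive rate, and the theory becomes reversible when pads are free. Both conclusions fail under classical free operations, where the signalling cost of a binary resource is its absolute Average Causal Effect.

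## 1 Introduction

Causal influence does not require signalling. A one-time pad flips a bit or leaves it alone according to a hidden fair coin. Its output depends on its input in every run, yet no message can be sent through it. Functional causal models record this by describing a mechanism with a probability distribution over functions, which also fixes the answers to counterfactual questions [2].

Ansanelli et al. [1] made these distributions the objects of a resource theory, $\mathbf{RTKnowCaus}$, and determined its single-copy order for binary variables. They name a quantum version as a goal, and single out one obstacle: it is not known what should replace a distribution over functions. They also rule out the two obvious candidates. A quantum channel corresponds only to a stochastic map, and distributions over unitaries generate only unital channels.

In this work, we supply the missing object and determine how much more it is worth than its channel. The object is a unitary interaction together with a state of the environment, taken up to indistinguishability in counterfactual experiments. We call it a *mechanism*. Write $C(\omega)$ for the entanglement-assisted capacity of the channel of a mechanism $\omega$. Our results hold in all finite dimensions.

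1. **Every mechanism reduces to signalling and pads.** One can simulate $\omega^{\otimes n}$ with $nC(\omega)+o(n)$ perfect bits and $O(n)$ one-time pads. At any rate above $C(\omega)$, the simulation withstands exponentially many counterfactual queries (Theorem 6).
2. **There is only one kind of influence without signalling.** Finitely many pads produce any nonsignalling mechanism exactly, and any mechanism with influence produces pads at a positive rate (Theorems 4 and 5).
3. **The many-copy order has three levels.** They are no influence, influence without signalling, and signalling. When pads are free, the optimal rate from $\omega$ to $\omega'$ is $C(\omega)/C(\omega')$ (Theorem 9).

These statements apply in particular to classical distributions over functions, but they require quantum processing. Under classical processing all three are false (Propositions 10 and 11).

The closest earlier result is the quantum reverse Shannon theorem [3, 4], which simulates a channel at rate $C$. It says nothing about counterfactuals: given a pad, it sends nothing and outputs a coin toss. The algebraic object behind our definition is due to Sołtan [5]. We discuss these and other antecedents in Sec. 5.3.

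### 1.1 Motivation: undoing a channel to ask what it would have done

Suppose that Alice and Bob share a channel that applies a random function $f$. A counterfactual question concerns $f(x)$ and $f(x')$ for the same $f$. Classically, one can answer it by copying the flag variable that selects $f$ and using it twice. A quantum environment cannot be copied.

There is another route to the same answer. Alice inputs $x$ and Bob notes the output. The interaction with the environment is then reversed, Alice changes her input to $x'$, and the interaction is run again. Bob now holds $f(x)$ and $f(x')$, and neither party has touched the environment. This procedure makes sense for any unitary interaction.

Even one reversal reveals influence. Let Alice input $|+\rangle$, and let Bob apply the phase $(-1)^y$ before the reversal. If the channel is a pad, Alice gets back $|-\rangle$. If it resets its output to a random value, she gets back $|+\rangle$. In general she finds $|-\rangle$ with the probability of causal connection, which is the monotone $M_\beta$ of Ref. [1]. This is Deutsch's algorithm; see Ref. [6] for its relevance to counterfactuals.

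We will require a simulation to pass all experiments of this kind. They can draw on far more communication than a single forward use of the channel does. Our main observation is that the extra communication line can be kept idle until the environment has been disturbed, and that an idle line may be encrypted with a key that nobody knows.

## 2 Preliminaries

### 2.1 Classical causal influence

A resource of $\mathbf{RTKnowCaus}$ is a distribution $\mathbb P=\sum_f\mathbb P(f)[f]$ over functions between two finite sets. A classical free operation maps $f$ to $h\circ f\circ g$, where the pair $(g,h)$ is drawn using shared randomness. The four functions on a bit are the identity $\mathtt I$, the flip $\mathtt F$ and the resets $\mathtt R_0,\mathtt R_1$. We call $[\mathtt I]$ a *perfect bit*, and
$$\mathsf{Pad}=\tfrac12[\mathtt I]+\tfrac12[\mathtt F]$$
a *pad*. The *$p$-ary pad* adds a uniformly random element of $\mathbb Z_p$ to its input.

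### 2.2 Quantum systems and channels

All Hilbert spaces are finite-dimensional, logarithms are in base two, and $H_2$ is the binary entropy. We omit identity factors. A *system* is an algebra $\mathcal X=\mathbb C^c\otimes\mathcal L(\mathbb C^d)$ acting on $X=\mathbb C^c\otimes\mathbb C^d$, diagonally on the first factor. It is classical if $d=1$ and quantum if $c=1$. Note that $\dim\mathcal X=cd^2$.

The entanglement-assisted capacity $C(\mathcal N)$ of a channel is the supremum of the rates at which it can send bits, with vanishing maximal error, using shared entanglement. It vanishes only for constant channels, and equals the Shannon capacity for classical ones [7]. We also use coherent dense coding [8]: entanglement and a message of dimension $D$ implement $|j\rangle_{\rm Alice}\mapsto|j\rangle_{\rm Alice}|j\rangle_{\rm Bob}$ for $D^2$ values of $j$.

Two further results are needed only in Appendix A and are stated there.

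## 3 The Quantum Resource Theory of Knowledge of Causal Influence

### 3.1 Resources

A *mechanism* from $\mathcal X$ to $\mathcal Y$ is a triple $\omega=(E,\pi,\psi)$. Here $E$ is a Hilbert space, $\psi\in E$ is a unit vector, and
$$\pi:\mathcal Y\to\mathcal X\otimes\mathcal L(E)$$
is a unital $*$-homomorphism. For quantum systems this means that $\pi(y)=U^\dagger(y\otimes 1)U$ for a unitary $U:X\otimes E\to Y\otimes E'$, as in quantum causal models [9, 10]. Mixed states of the environment are covered by purification.

The channel $\mathcal N_\omega$ of the mechanism is defined by $\mathcal N_\omega^\dagger(y)=\langle\psi|\pi(y)|\psi\rangle$, and we set $C(\omega)=C(\mathcal N_\omega)$. By Stinespring's theorem, every channel arises in this way. Mechanisms with $E=\mathbb C$ are called *deterministic*, and they include functions and unitaries. Mechanisms are mixed by taking direct sums, with $\psi=\bigoplus_i\sqrt{p_i}\,\psi_i$, and are combined in parallel by taking tensor products.

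We now formalize Sec. 1.1. A *$k$-round experiment* consists of a memory $R$, a unit vector $\xi\in X\otimes R$, and unitaries $w_i\in\mathcal Y\otimes\mathcal L(R)$ and $v_i\in\mathcal L(X\otimes R)$. Its result is the reduced state on $X\otimes R$ of
$$v_k\,\pi(w_k)\cdots v_1\,\pi(w_1)\,(\xi\otimes\psi).\tag{1}$$
Each $\pi(w_i)$ runs the interaction, acts on the output, and reverses the interaction.

Let $d_k(\omega,\omega')$ be the supremum, over $k$-round experiments, of the trace distance between the results for $\omega$ and $\omega'$. One round suffices to record the output in $R$, so
$$\tfrac12\|\mathcal N_\omega-\mathcal N_{\omega'}\|_\diamond\le d_1(\omega,\omega').\tag{2}$$

The *coefficients* of $\omega$ are the operators $\pi_{ij}(y)=\langle i|\pi(y)|j\rangle$ on $E$. Its *moments* are the numbers
$$\langle\psi|\pi_{i_1j_1}(y_1)\cdots\pi_{i_kj_k}(y_k)|\psi\rangle .$$
Let $E_{\min}$ be the smallest subspace of $E$ that contains $\psi$ and is invariant under the coefficients.

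**Proposition 1.** *For two mechanisms between the same systems, the following are equivalent:*

*(a) $d_k(\omega,\omega')=0$ for all $k$;*

*(b) they have the same moments;*

*(c) some unitary $E_{\min}\to E'_{\min}$ maps $\psi$ to $\psi'$ and intertwines the coefficients.*

*Proof.* Assume (a). Let a qubit of $R$, prepared in $|+\rangle$, control all the unitaries in Eq. (1). The off-diagonal block of the result determines $\langle\psi|v_k\pi(w_k)\cdots v_1\pi(w_1)|\psi\rangle\,\xi$ for all $\xi\in X$ and all unitaries $v_i\in\mathcal L(X)$, $w_i\in\mathcal Y$. Unitaries span these algebras, so we may replace the $v_i$ by matrix units and the $w_i$ by arbitrary elements. This gives (b).

Assume (b). Since $\pi_{ij}(y)^\dagger=\pi_{ji}(y^\dagger)$, the inner products between products of coefficients applied to $\psi$ are moments. Mapping each such vector to its counterpart in $E'$ therefore defines the unitary of (c).

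Finally, the vector (1) lies in $X\otimes R\otimes E_{\min}$, so (c) implies (a). ∎

Our *resources* are mechanisms up to this equivalence. Condition (c) discards only the labelling of the environment and the part of it that is never reached. Condition (a) says that discarding more would lose the answer to some experiment. So once mechanisms and counterfactual experiments are accepted, there is no further choice in the definition.

Suppose that both systems are classical. The projector $\pi_{xx}(|y\rangle\langle y|)$ then represents the event that input $x$ would give output $y$. If these projectors commute, their joint eigenspaces are labelled by functions, and the moments are the probabilities $\Pr[f(x_1)=y_1,\dots,f(x_k)=y_k]$. Hence *the resources with commuting coefficients are exactly the distributions over functions.* For these, $d_k$ is at most the total variation distance, and at least the total variation distance between the laws of any tuple $(f(x_1),\dots,f(x_k))$.

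### 3.2 Free resources and free operations

As in Ref. [1], a free operation consists of a pre-processing and a post-processing linked only by a common cause. It is specified by unital $*$-homomorphisms
$$g:\mathcal X\to\mathcal X'\otimes\mathcal L(A),\qquad h:\mathcal Y'\to\mathcal Y\otimes\mathcal L(B)$$
and a unit vector $\Phi\in A\otimes B$. It maps $(E,\pi,\psi)$ to $(A\otimes E\otimes B,\ g\circ\pi\circ h,\ \psi\otimes\Phi)$. A free operation uses the resource once, in the forward direction, and has no access to $E$. Every entanglement-assisted encoding and decoding dilates to a free operation.

The *free resources* are those obtainable from nothing, namely those of the form $\pi(y)=1_X\otimes h(y)$. This is the no-influence condition of Refs. [9, 10], imposed on $E_{\min}$. We call a resource *silent* if its channel is constant, and *signalling* otherwise. The pad is silent but not free.

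**Lemma 2.**

*(a) The distance $d_k$ does not increase under a free operation, or under tensoring with a fixed mechanism.*

*(b) Let $t:E\to E'$ be an isometry with $t\psi=\psi'$. If $\|\pi'(w)t-t\pi(w)\|\le\epsilon$ for all $R$ and all unitaries $w\in\mathcal Y\otimes\mathcal L(R)$, then $d_k(\omega,\omega')\le k\epsilon$.*

*(c) If $\omega_0$ is deterministic, then $d_k(\omega,\omega_0)\le k\,(2\|\mathcal N_\omega-\mathcal N_{\omega_0}\|_\diamond)^{1/2}$.*

*Proof.* (a) Since $g$ is a representation of $\mathcal X$, there is an isometry $I:X'\otimes A\to X\otimes R_0$ with $Ig(x)=(x\otimes1)I$. It turns an experiment on the processed mechanism into an experiment on the original one, with memory $R_0\otimes B\otimes R$ and output unitaries $h(w_i)$. A fixed tensor factor can likewise be absorbed into the memory.

(b) Move $t$ through the product in Eq. (1). It commutes with each $v_i$, and each $w_i$ costs $\epsilon$ in norm. A final isometry on the environment does not affect the result.

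(c) Apply (b) with $t:\mathbb C\to E$, $1\mapsto\psi$. We have
$$\|\pi(w)t-t\pi_0(w)\|^2=\|2-\pi_0(w)^\dagger\mathcal N_\omega^\dagger(w)-\mathcal N_\omega^\dagger(w)^\dagger\pi_0(w)\|\le2\|\mathcal N_\omega^\dagger(w)-\pi_0(w)\|,$$
and the last norm is at most the diamond distance. ∎

Part (c) has two consequences that we use below.

First, teleportation converts two perfect bits exactly into a perfect qubit. If either bit is flipped, it gives a Pauli unitary instead. Hence two pads give a *padded qubit*, meaning the uniform mixture of the four Pauli unitaries.

Second, when simulating $\omega$ we may regard its input system as all of $\mathcal L(X)$. Preparing a basis state and then measuring it is the identity mechanism, so a further pre-processing restores the original input system. By (a), this does not increase the error.

A rate $r$ is *achievable* from $\omega$ to $\omega'$ if there are free images $\omega_n$ of $\omega^{\otimes n}$ such that $d_k(\omega_n,\omega'^{\otimes\lfloor rn\rfloor})\to0$ for every fixed $k$. We write $\mathsf R(\omega\to\omega')$ for the supremum of achievable rates. We write $\mathsf R_{\rm pad}(\omega\to\omega')$ for the same quantity when any finite number of pads may be added to $\omega^{\otimes n}$.

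### 3.3 Example: a ternary pad from two binary pads

Let $\zeta=e^{2\pi i/3}$, and choose distinct strings $s_\chi\in\{0,1\}^2$ for $\chi\in\mathbb Z_3$, with $s_0=00$. Let $|\tilde s\rangle$ denote the Hadamard basis of two qubits.

Alice starts with two qubits in $|\tilde s_0\rangle$. On input $x\in\mathbb Z_3$ she multiplies each $|\tilde s_\chi\rangle$ by $\zeta^{-x\chi}$, and feeds the computational-basis values into two pads. Bob starts with a qutrit in $|0\rangle$. On receiving the string $m$, he measures the unitary
$$\sum_\chi(-1)^{m\cdot(s_{\chi+1}+s_\chi)}|\chi+1\rangle\langle\chi|$$
and outputs $y$ if its eigenvalue is $\zeta^y$.

Fix the key $\kappa$ of the two pads, and put $e_\chi=(-1)^{\kappa\cdot s_\chi}|\tilde s_\chi\rangle|\chi\rangle$. The initial state is $e_0$. On input $x$, the Heisenberg-picture operator for $\zeta^y$ acts as $e_\chi\mapsto\zeta^xe_{\chi+1}$. Thus $y=x+\kappa'$ for all $x$ simultaneously, where $\zeta^{\kappa'}$ is the eigenvalue of the shift $e_\chi\mapsto e_{\chi+1}$. This eigenvalue is uniformly distributed in the state $e_0$, so the result is exactly the ternary pad.

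No number of binary pads achieves this under classical operations, even approximately (Proposition 10).

## 4 Resource conversion

### 4.1 Replacing an idle channel by pads

To simulate a mechanism, it suffices to distribute its environment between Alice and Bob and to reproduce the interaction for *every* state of that environment. The next lemma considers protocols that do so with a cheap branch and an expensive branch. If the actual state $\psi$ uses only the cheap branch, the difference can be paid in pads.

**Lemma 3.** *Let $\omega=(E,\pi,\psi)$ be a mechanism, $\lambda$ a representation of $\mathcal Y$ on a space $B'$, and $J:X\otimes E\to A'\otimes B'$ an isometry with $J\pi(y)=\lambda(y)J$. For $s=0,1$, let $t_s:E\to A_s\otimes B_s$ be linear, and let*
$$V_s:X\otimes A_s\to A'\otimes M_s,\qquad W_s:M_s\otimes B_s\to B'$$
*be isometries. Suppose that*

*(i) $t_0^\dagger t_0+t_1^\dagger t_1=1$ and $t_1\psi=0$;*

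*(ii) $W_0$ and $W_1$ have orthogonal ranges;*

*(iii) $\|W_0V_0t_0+W_1V_1t_1-J\|\le\epsilon$;*

*(iv) $\dim M_0\le2^p$ and $\dim M_1\le2^{p+q}$, for integers $p,q\ge0$.*

*Then $2p$ perfect bits and $2q+2$ pads can be freely converted into a resource $\omega'$ with $d_k(\omega,\omega')\le2k\epsilon$ for all $k$.*

*Proof.* By teleportation, Alice can send a register $M$ of $p$ perfect qubits, a register $N$ of $q$ padded qubits, and one more padded qubit $Q$. The pads apply a Pauli operator $P=P_\kappa\otimes\sigma_x^\mu\sigma_z^\nu$ to $N\otimes Q$, with a uniformly random key $(\kappa,\mu,\nu)$.

We may assume that $M_0=M$ and $M_1=M\otimes N$. Indeed, we can enlarge each $M_s$ and let $W_s$ map the new directions into new, mutually orthogonal summands of $B'$ carrying copies of $Y$.

Let $\phi\in N\otimes\bar N$ be maximally entangled, and let $K$ be a register with basis $\{|\kappa\rangle\}$. Let $\beta:N\otimes\bar N\to K$ be the unitary $P_\kappa\phi\mapsto|\kappa\rangle$. Give Alice and Bob the spaces
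$$A=(A_0\otimes N)\oplus A_1,\qquad B=(B_0\otimes\bar N)\oplus(B_1\otimes K).$$
Define $V:X\otimes A\to A'\otimes M\otimes N\otimes Q$ and $W:M\otimes N\otimes Q\otimes B\to B'\otimes K\otimes Q$ summand by summand:
$$\begin{array}{lll}\text{first summand:}&V=V_0\otimes1_N\otimes|0\rangle_Q,&W=W_0\otimes\beta\otimes1_Q,\\[2pt]\text{second summand:}&V=V_1\otimes|1\rangle_Q,&W=\sum_\kappa W_1P_\kappa^\dagger\otimes|\kappa\rangle\langle\kappa|\otimes\sigma_x.\end{array}$$
The map $V$ is an isometry because $Q$ separates its two parts, and $W$ is an isometry by (ii). In the first branch $N$ is idle and Bob reads the key from it. In the second he already holds the key, and decrypts.

Fix the key, and define $t:E\to A\otimes B$ by
$$te=t_0e\otimes\phi+(-1)^\nu\,t_1e\otimes|\kappa\rangle .$$
By (i), this is an isometry, and $\Phi:=t\psi=t_0\psi\otimes\phi$ *does not depend on the key*. The qubit $Q$ ends in $|\mu\rangle$ in the first branch and in $(-1)^\nu|\mu\rangle$ in the second. Therefore
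$$WPVt=(W_0V_0t_0+W_1V_1t_1)\otimes|\kappa\rangle|\mu\rangle.\tag{3}$$

Complete $V$ and $W$ to unitaries by appending local ancillas in fixed states, and include those states in $t$ and in Eq. (3). The free operation is given by $g(m)=V^\dagger mV$, $h(y)=W^\dagger\lambda(y)W$ and the shared state $\Phi$. For the fixed key, it produces $\pi'(y)=U^\dagger\lambda(y)U$ with $U=WPV$.

By Eq. (3) and (iii), $Ut$ is within $\epsilon$ of an isometry that intertwines $\pi$ and $\lambda$. Hence, for every unitary $w$,
$$\|\pi'(w)t-t\pi(w)\|=\|\lambda(w)Ut-Ut\pi(w)\|\le2\epsilon .$$
Lemma 2(b) gives the claim for each key, and so also for the mixture over keys. ∎

### 4.2 Influence without signalling

**Theorem 4.** *Every silent mechanism $(E,\pi,\psi)$ can be obtained exactly, by a free operation, from $2\lceil\log\dim(X\otimes E)\rceil+2$ pads.*

*Proof.* Silence means that $\langle\psi|\pi(y)|\psi\rangle=\sigma(y)1_X$ for a state $\sigma$ on $\mathcal Y$. Let $(L,\lambda_\sigma,\Omega)$ be the GNS representation of $\sigma$, and let $S$ be the span of $\pi(\mathcal Y)(X\otimes\psi)$. The map
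$$\pi(y)(\xi\otimes\psi)\mapsto\xi\otimes\lambda_\sigma(y)\Omega$$
preserves inner products, since on both sides they equal $\langle\xi'|\xi\rangle\,\sigma(y'^\dagger y)$. It therefore defines a unitary $S\to X\otimes L$.

Both $S$ and $S^\perp$ are invariant under $\pi$. Put $A'=X$, $B'=L\oplus S^\perp$ and $\lambda=\lambda_\sigma\oplus\pi|_{S^\perp}$. Let $J$ act on $S$ by the unitary above, and on $S^\perp$ by $\eta\mapsto|0\rangle\otimes\eta$. Then $J$ is an isometry that intertwines $\pi$ and $\lambda$. It maps $X\otimes\psi$ onto $X\otimes\Omega$, so it maps $X\otimes\psi^\perp$ into $X\otimes\Omega^\perp$.

We apply Lemma 3 with the following branches.

- For $s=0$, take $A_0=B_0=M_0=\mathbb C$, $t_0=\langle\psi|$, $V_0=1_X$ and $W_0=|\Omega\rangle$.
- For $s=1$, take $A_1=\psi^\perp$, $B_1=\mathbb C$ and $M_1=\Omega^\perp\subset B'$. Let $t_1$ be the projection onto $\psi^\perp$, $V_1$ the restriction of $J$, and $W_1$ the inclusion.

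Conditions (i)–(iii) hold with $\epsilon=0$. Since $\dim B'\le\dim(X\otimes E)$, condition (iv) holds with $p=0$ and $q=\lceil\log\dim(X\otimes E)\rceil$. ∎

For the opposite direction, associate to each unitary $u\in\mathcal Y$ the *echo channel*
$$\mathcal E_u(\rho)=\mathrm{Tr}_E\big[\pi(u)(\rho\otimes|\psi\rangle\langle\psi|)\pi(u)^\dagger\big].$$
A resource is free if and only if all its echo channels are the identity. One direction is clear. For the other, if every $\mathcal E_u$ is the identity, then by linearity there are vectors $\psi_y$ with $\pi(y)(\xi\otimes\psi)=\xi\otimes\psi_y$. It follows that $\pi(y')(\xi\otimes\psi_y)=\xi\otimes\psi_{y'y}$, so $\pi$ acts trivially on the first factor of $X\otimes E_{\min}$.

**Theorem 5.** *If $\omega$ is not free, then $\mathsf R(\omega\to\mathsf{Pad})>0$.*

*Proof.* Choose $u$ with $\mathcal E_u\ne\mathrm{id}$, and let $\phi\in X\otimes\bar X$ be maximally entangled. Some projective measurement has different statistics on the Choi states of $\mathcal E_1$ and $\mathcal E_u$. This defines a classical channel with binary input and positive capacity.

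By Shannon's theorem there are codewords $z^\chi\in\{0,1\}^n$, indexed by $\chi\in\mathbb Z_2^l$ with $l=\Omega(n)$, whose maximal decoding error $\epsilon$ tends to zero. We may assume that $z^0=0\cdots0$, by spending half of the letters on repeating a bit that says whether $\chi\neq0$. Put
$$u_\chi=\bigotimes_iu^{z_i^\chi},\qquad \Xi_\chi=\pi^{\otimes n}(u_\chi)(\phi\otimes\psi)^{\otimes n}\otimes|\chi\rangle,$$
where the last register belongs to Bob. The decoder is a projective measurement $\{\Lambda_\chi\}$ on $(X\otimes\bar X)^{\otimes n}$ with $\|(1-\Lambda_\chi)\Xi_\chi\|^2\le\epsilon$.

The free operation starts from $\phi^{\otimes n}$ on Alice's side and $|0\rangle$ on Bob's, so the initial state of the whole environment is $\Xi_0$. On input $x\in\mathbb Z_2^l$, Alice applies $Z_x=\sum_\chi(-1)^{x\cdot\chi}\Lambda_\chi$ and feeds $X^{\otimes n}$ into the resource. The output algebra is spanned by the characters $e_\gamma(y)=(-1)^{\gamma\cdot y}$. Bob's post-processing is
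$$h(e_\gamma)=\sum_\chi u_{\chi+\gamma}u_\chi^\dagger\otimes|\chi+\gamma\rangle\langle\chi| .$$
This is a unitary representation of $\mathbb Z_2^l$, so it defines a $*$-homomorphism. With $\hat\pi=\pi^{\otimes n}\circ h$, the resulting mechanism sends $e_\gamma$ to $Z_x\hat\pi(e_\gamma)Z_x$ on input $x$.

Now write $\mathsf{Pad}^{\otimes l}$ in the Fourier basis $\{|\chi\rangle\}$ of its key. Its initial state is $|0\rangle$, and on input $x$ it sends $e_\gamma$ to $z_xS_\gamma z_x$. Here $S_\gamma|\chi\rangle=|\chi+\gamma\rangle$ and $z_x|\chi\rangle=(-1)^{x\cdot\chi}|\chi\rangle$.

The isometry $t|\chi\rangle=\Xi_\chi$ satisfies $\hat\pi(e_\gamma)t=tS_\gamma$. It also satisfies $\|Z_xt-tz_x\|\le2\sqrt\epsilon$, because the error vectors for different $\chi$ are orthogonal in Bob's register. By Lemma 2(b), the $d_k$-distance to $\mathsf{Pad}^{\otimes l}$ is at most $4k\sqrt\epsilon$. ∎

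### 4.3 A reverse Shannon theorem for causal influence

We now turn to mechanisms that may signal. This is our main result.

**Theorem 6.** *Let $\omega$ be a mechanism from $\mathcal X$ to $\mathcal Y$, and let $a,b>0$ satisfy*
$$a>C(\omega),\qquad a+b>\log\dim\mathcal Y.\tag{4}$$
*There is $\alpha_0>0$ such that, for all large $n$, a free operation converts $\lfloor an\rfloor$ perfect bits and $\lfloor bn\rfloor$ pads into a resource $\omega_n$ with*
$$d_k(\omega_n,\omega^{\otimes n})\le k\,2^{-\alpha_0n}\qquad\text{for all }k.$$

In Theorem 4, Bob could tell from his final system whether the environment had started in $\psi$. For a signalling mechanism he generally cannot. We will instead give him a small random sample of the $n$ environments. If the sample is undisturbed, then almost all of the environments are undisturbed, and communication at a rate close to $C(\omega)$ is enough.

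Let $H=X\otimes E$. Decomposing $\pi$ into irreducible representations gives an isometry $D:H\to G\otimes Y$ with $D\pi(y)=(1\otimes y)D$, where $G$ keeps a copy of the classical part of $Y$. Then $\mathcal N_\omega(\rho)=\mathrm{Tr}_G\,D(\rho\otimes|\psi\rangle\langle\psi|)D^\dagger$.

A *transfer* on $m$ copies is a protocol of the following form. Alice holds $\eta\in H^{\otimes m}$ and shares a pure state $\Phi$ with Bob. She applies an isometry $V$ and sends a register $M$, and he applies an isometry $W$. The aim is to leave $G^{\otimes m}$ with Alice and $Y^{\otimes m}$ with Bob, alongside a fixed shared pure state $\Phi'$. The error operator is
$$\Delta\eta=WV(\eta\otimes\Phi)-D^{\otimes m}\eta\otimes\Phi',\qquad\|\Delta\|\le2 .$$
There is a transfer with $\Delta=0$ and $\log\dim M\le\frac m2\log\dim\mathcal Y+1$. It sends the quantum part of the output directly and the classical part by coherent dense coding.

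The splitting $E=\mathbb C\psi\oplus\psi^\perp$ decomposes $H^{\otimes m}$ into orthogonal subspaces $H_S$. Here $S$ is the set of *excited* copies, those whose environment lies in $\psi^\perp$. A vector has *at most $r$ excitations* if it lies in $\bigoplus_{|S|\le r}H_S$.

**Lemma 7.** *For every $\gamma>0$ there is $\delta_0>0$ with the following property. For all large $n$ and all $m\le n$, some transfer on $m$ copies has $\log\dim M\le\frac n2(C(\omega)+\gamma)+1$ and satisfies $\|\Delta\eta\|\le2^{-\Omega(n)}\|\eta\|$ for every $\eta$ with at most $\delta_0n$ excitations.*

The proof is given in Appendix A.

*Proof of Theorem 6.* Choose $\gamma>0$, and then $0<\delta\le\delta_0$, so that
$$C(\omega)+\gamma+2\delta\log\dim X<a,\qquad\log\dim\mathcal Y+2\delta\log\dim X<a+b.\tag{5}$$
Let $\mathcal T$ be the family of subsets $T\subset\{1,\dots,n\}$ of size $\lceil\delta n\rceil$, and put $m=n-\lceil\delta n\rceil$. Let transfer $0$ be that of Lemma 7, and let transfer $1$ be the exact one. Denote their initial and final shared states by $\Phi_s$ and $\Phi'_s$.

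Let $\Pi_0^T$ project onto the subspace in which no copy in $T$ is excited, and let $\Pi_1^T=1-\Pi_0^T$. Define
$$t_se=|\mathcal T|^{-1/2}\sum_T|T\rangle|T\rangle\otimes\Pi_s^Te\otimes\Phi_s\otimes\Phi'_{1-s},$$
$$J\eta=|\mathcal T|^{-1/2}\sum_T|T\rangle|T\rangle\otimes(1_T\otimes D^{\otimes T^c})\eta\otimes\Phi'_0\otimes\Phi'_1 .$$
Each party holds one copy of the label $T$. Under $t_s$, Alice receives the environments outside $T$ and Bob those inside $T$, each in increasing order. In $B_s$, Bob's factor $E^{\otimes(n-m)}$ is restricted to the line through $\psi^{\otimes(n-m)}$ if $s=0$, and to its orthogonal complement if $s=1$.

The isometry $V_s$ places the inputs indexed by $T$ in the message, and performs Alice's part of transfer $s$ on the copies outside $T$. The isometry $W_s$ performs Bob's part of transfer $s$ and keeps everything else.

Thus $B'$ consists of the label $T$, the space $H^{\otimes(n-m)}\otimes Y^{\otimes m}$, and Bob's share of $\Phi'_0\otimes\Phi'_1$. Controlled on $T$, let $\lambda$ act by $\pi$ on the copies inside $T$ and directly on $Y$ on the others. Then $J$ intertwines $\pi^{\otimes n}$ and $\lambda$.

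We check the conditions of Lemma 3. Condition (i) holds because $\Pi_0^T+\Pi_1^T=1$ and $\Pi_1^T\psi^{\otimes n}=0$. Condition (ii) holds because $W_s$ leaves Bob's sample of environments unchanged. By Eq. (5), condition (iv) holds for large $n$ with $p=\lfloor an/2\rfloor$ and $q=\lfloor bn/2\rfloor-1$.

For (iii), only transfer $0$ has an error. Writing $\Delta$ for its error operator, acting on the copies outside $T$, we have
$$\|(W_0V_0t_0+W_1V_1t_1-J)\eta\|^2=\mathbb E_T\,\|\Delta\,\Pi_0^T\eta\|^2 .\tag{6}$$
If $\eta$ has at most $\delta n$ excitations, then so does $\Pi_0^T\eta$, and Lemma 7 bounds Eq. (6) by $2^{-\Omega(n)}\|\eta\|^2$. If instead $\eta=\sum_{|S|>\delta n}\eta_S$ with $\eta_S\in H_S$, then Eq. (6) is at most
$$4\sum_S\|\eta_S\|^2\,\Pr[T\cap S=\emptyset]\le4(1-\delta)^{\delta n}\|\eta\|^2 .$$
Every vector is an orthogonal sum of one vector of each kind, so (iii) holds with $\epsilon=2^{-\Omega(n)}$. Lemma 3 completes the proof. ∎

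The rates in Eq. (4) do not depend on the size of the environment. Neither inequality can be weakened in general.

**Proposition 8.** *Suppose that $\lfloor an\rfloor$ perfect bits and $\lfloor bn\rfloor$ pads simulate $\omega^{\otimes n}$, with $d_k\to0$ for every fixed $k$. Then $a\ge C(\omega)$. If $\omega$ is a finitely supported distribution over unitaries, or a distribution over permutations, then also $a+b\ge\log\dim\mathcal Y$.*

The proof is given in Appendix B. For these two families, Eq. (4) is therefore the exact cost region, up to its boundary.

### 4.4 Many-copy scenario: the order and the pad-assisted rates

Assign *level* $0$ to free resources, level $1$ to silent resources that are not free, and level $2$ to signalling resources.

**Theorem 9.** *Let $\omega$ and $\omega'$ be any two mechanisms.*

*(a) $\mathsf R(\omega\to\omega')>0$ if and only if the level of $\omega$ is at least that of $\omega'$.*

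*(b) If $\omega'$ is silent, then $\mathsf R_{\rm pad}(\omega\to\omega')=\infty$. Otherwise,*
$$\mathsf R_{\rm pad}(\omega\to\omega')=\frac{C(\omega)}{C(\omega')} .$$

*Proof.* Errors of successive conversions add, by Lemma 2(a). By Lemma 2(c), an entanglement-assisted code converts $\omega$ into perfect bits at any rate below $C(\omega)$.

(a) A free target needs no resource. A target of level $1$ can be obtained at a positive rate from any nonfree $\omega$, by Theorems 5 and 4. If $\omega$ is signalling, it yields perfect bits. With finitely many of these Alice can teleport the input of $\omega'$ to Bob, who applies $\omega'$ himself.

Conversely, tensor products and free operations preserve both freeness and silence. By Eq. (2), a signalling resource is at positive $d_1$-distance from the set of silent ones. A nonfree resource is at positive $d_1$-distance from the set of free ones, because one of its echo channels is not the identity. So not even one copy of a resource of higher level can be approximated.

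(b) The first claim is Theorem 4. For the second, distilling perfect bits and then applying Theorem 6 achieves every rate below $C(\omega)/C(\omega')$.

Conversely, let $r$ be achievable with pads. The channel of a pad is constant, so Bob can produce its output locally. By Eq. (2), $n$ uses of $\mathcal N_\omega$ and shared entanglement then simulate $\lfloor rn\rfloor$ uses of $\mathcal N_{\omega'}$ with vanishing error in diamond norm. Any code for the latter gives a code for the former, so $rC(\omega')\le C(\omega)$. ∎

## 5 Discussion

### 5.1 The relation to the classical resource theory

Theorems 4 and 9(a) have no counterpart in $\mathbf{RTKnowCaus}$.

**Proposition 10.** *Let $\mathbb P$ be a silent distribution over functions with output set $Y$, and let $p>|Y|$ be prime. There is $\epsilon_0>0$ such that, for every $n$, every classical free image of $\mathbb P^{\otimes n}$ with input and output set $\mathbb Z_p$ satisfies $\Pr[f(1)\ne f(0)+1]\ge\epsilon_0$. In particular, it is at $d_2$-distance at least $\epsilon_0$ from the $p$-ary pad.*

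*Proof.* Let $F\sim\mathbb P$, and let $\mu$ be the common law of the variables $F(x)$. Define contractions on $L^2(\mu)$ by
$$(T_{xx'}\varphi)(y)=\mathbb E[\varphi(F(x'))\mid F(x)=y].$$
These are stochastic matrices, so their eigenvalues of modulus one are roots of unity of order at most $|Y|$. The corresponding eigenspaces of a contraction are reducing, and on their complement the spectral radius is below one.

Hence there is a power $j$ of $|Y|!$ such that each $T_{xx'}^j$ is an orthogonal direct sum of an identity and an operator of norm at most $1/4$. This form is preserved by tensor products. Since $p\nmid j$, some $p$-th root of unity $\zeta$ has $\mathrm{Re}\,\zeta^j\le-1/2$.

Consider a deterministic pre-processing $g$ and post-processing $h$, and let $\epsilon=\Pr[f(1)\ne f(0)+1]$. Put $T=\bigotimes_iT_{g_i(0)g_i(1)}$ and $\varphi=\zeta^h$. Then $\|T\varphi-\zeta\varphi\|\le2\sqrt\epsilon$, so $\|T^j\varphi-\zeta^j\varphi\|\le2j\sqrt\epsilon$. On the other hand, $\mathrm{Re}\langle\varphi,T^j\varphi\rangle\ge-1/4$. It follows that $\epsilon\ge1/(64j^2)$. Averaging over the shared randomness preserves this bound. ∎

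So the classical theory has no universal silent resource, and pads of distinct prime sizes lie in distinct classes under many-copy conversion. Quantum processing merges all of these classes.

### 5.2 Connection with the Average Causal Effect

For a distribution over functions on a bit, the Average Causal Effect is $\mathrm{ACE}=\mathbb P(\mathtt I)-\mathbb P(\mathtt F)$. Reference [1] shows that its absolute value is a monotone. We now show that it is also the classical answer to the question that Theorem 6 answers with the capacity.

**Proposition 11.** *Allow only classical free operations, and let all silent distributions over functions be available for free. The infimum of the rates of perfect bits at which $\mathbb P^{\otimes n}$ can be simulated with $d_2\to0$ is $|\mathrm{ACE}|$.*

*Proof.* The distribution $\mathbb P$ is a mixture of resets, a pad, and one of $[\mathtt I]$, $[\mathtt F]$, the last with weight $|\mathrm{ACE}|$. Sampling the component of each copy with shared randomness achieves any rate above $|\mathrm{ACE}|$.

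For the converse, consider a simulation with $l$ perfect bits and $d_2$-error at most $\epsilon>0$. Let $r$ be the shared randomness, $m_r(x)$ the string sent through the perfect bits, and $f$ the simulated function. The remaining resource is silent, so
$$q_i(x,r)=\Pr[f(x)_i=1\mid r]$$
is a function of $(m_r(x),r)$. For $z\in\{0,1\}$, put $q_i^z(r)=q_i(z\cdots z,r)$.

Under $\mathbb P^{\otimes n}$, the $i$-th output depends only on the $i$-th input. Hence, for every $x$,
$$\mathbb E_r|q_i(x,r)-q_i^{x_i}(r)|\le\epsilon,\qquad\mathbb E_r|q_i^1(r)-q_i^0(r)|\ge|\mathrm{ACE}|-2\epsilon .$$
The event $\mathcal A_i$ that $|q_i^1-q_i^0|>\sqrt\epsilon$ therefore has probability at least $|\mathrm{ACE}|-2\epsilon-\sqrt\epsilon$.

Let $x$ be uniform, and guess $x_i$ from $(m,r)$ by choosing the $z$ for which $q_i^z$ is nearest to $q_i$. By Markov's inequality, the probability that $\mathcal A_i$ occurs and the guess is wrong is at most $2\sqrt\epsilon$. For small $\epsilon$, this gives $H(x_i|m,r)\le1-\Pr[\mathcal A_i]+H_2(2\sqrt\epsilon)$. Therefore
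$$l\ge I(x;m|r)\ge n-\sum_iH(x_i|m,r)\ge n\big(|\mathrm{ACE}|-2\epsilon-\sqrt\epsilon-H_2(2\sqrt\epsilon)\big),$$
and we let $\epsilon\to0$. ∎

Consider $\frac23[\mathtt I]+\frac13[\mathtt F]$, one of the examples of Ref. [1], and let pads be free. Classically it costs $1/3$ of a perfect bit per copy, but only $1-H_2(1/3)\approx0.082$ perfect bits can be recovered from it. With quantum free operations, both numbers equal $1-H_2(1/3)$.

### 5.3 The relation to earlier work

The moments of a mechanism define a state on Sołtan's algebra of the quantum space of all maps between two finite quantum spaces [5]. Proposition 1 is essentially the uniqueness of the GNS representation of that state. The moments are also out-of-time-order correlators, whose measurement by controlled reversal is described in Ref. [11]. We claim neither construction, only their use as the resource sought in Ref. [1].

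The distinction between influence and signalling has been studied for reversible maps in Ref. [12], and quantified for bipartite unitaries in Ref. [13]. Other treatments of quantum counterfactuals appear in Refs. [14, 15], and Ref. [6] uses coherent queries to identify classical counterfactuals. To our knowledge, none of these works determines conversion rates.

The reverse Shannon theorems of Refs. [3, 4, 7] reproduce only the first moments of a mechanism. By Proposition 8, perfect bits at the capacity cannot in general reproduce the higher ones. Theorem 6 shows that the missing resource need not signal at all.

Several of our tools are borrowed. Counting the excitations of a purified random function is the idea of Zhandry's compressed oracles [16]. The use of a random sample to bound their number follows Bouman and Fehr [17]. Lemma 7 uses convex splitting [18], with a minimax step of the kind used for channel simulation in Ref. [19]. The new ingredient is Lemma 3.

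## 6 Conclusions

We defined a quantum resource theory of knowledge of causal influence and determined which of its resources can be converted into which at a positive rate. When pads are free, we also determined every rate. In that setting, all that a mechanism has beyond its channel can be supplied by the equal mixture of identity and flip. The theory obtained is simpler than its classical counterpart, much as entanglement assistance simplifies quantum Shannon theory.

Our definition takes unitary dilations as its starting point, and we have treated only finite-dimensional environments. Three questions remain open. The first is to find the exact rates when pads are not free. The second is whether the error in Theorem 6 can be made uniform in the number of rounds. The third is whether pads remain universal in causal structures with confounders or with more than two observed systems.

## A Proof of Lemma 7

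For $\alpha\in(1,2]$, put $\theta=(\alpha-1)/\alpha$. The sandwiched Rényi divergence is
$$\widetilde D_\alpha(\rho\|\tau)=\theta^{-1}\log\|\tau^{-\theta/2}\rho\,\tau^{-\theta/2}\|_\alpha .$$
It does not increase when $\tau$ increases in the operator order. We use two known results.

**Additivity** (Gupta and Wilde [20]). Let $\widetilde I_\alpha(\mathcal N)=\max\min_\sigma\widetilde D_\alpha(\rho_{RY}\|\rho_R\otimes\sigma_Y)$, where the maximum is over the outputs $\rho_{RY}$ of $\mathcal N$ on pure inputs with a reference $R$. Then $\widetilde I_\alpha$ is additive under tensor products of channels, and $\widetilde I_\alpha(\mathcal N)\to C(\mathcal N)$ as $\alpha\downarrow1$.

**Convex splitting** (Cheng and Gao [21, Theorem 6]). For all states $\rho_{RY}$, $\tau_R$, $\sigma_Y$ and every integer $\ell\geq1$,
$$\frac12\Big\|\frac1\ell\sum_{j=1}^\ell\rho_{RY_j}\otimes\bigotimes_{i\ne j}\sigma_{Y_i}-\rho_R\otimes\sigma^{\otimes\ell}\Big\|_1\le2^{-\theta\,(\log\ell-\widetilde D_\alpha(\rho\|\tau\otimes\sigma))}.\tag{7}$$

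Write $C=C(\omega)$, and fix $\alpha$ with $\widetilde I_\alpha(\mathcal N_\omega)\le C+\gamma/4$. Let $H_\le\subset H^{\otimes m}$ be the space of vectors with at most $\delta_0n$ excitations, where $\delta_0\le1/2$ is chosen below.

**• A divergence bound on $H_\le$**

Let $\Psi\in R\otimes H_\le$ be a unit vector. Write $\Psi=\sum_S\sqrt{p_S}\,\Psi_S$ with unit vectors $\Psi_S\in R\otimes H_S$. The number $L$ of terms is at most $2^{nH_2(\delta_0)}$. Let $\rho$ and $\rho^S$ be the reduced states on $R\otimes Y^{\otimes m}$ of $D^{\otimes m}\Psi$ and $D^{\otimes m}\Psi_S$. By the Cauchy–Schwarz inequality,
$$\rho\le L\sum_Sp_S\,\rho^S .\tag{8}$$

The state $\rho^S$ is the output, on a pure input, of a product channel. Its factors are $\mathcal N_\omega$ outside $S$ and $\mathcal M=\mathrm{Tr}_G\,D(\cdot)D^\dagger$ inside $S$. By additivity, there is a state $\sigma^S$ with
$$\widetilde D_\alpha(\rho^S\|\rho^S_R\otimes\sigma^S)\le I_0:=n(C+\gamma/4)+\delta_0n\,\widetilde I_\alpha(\mathcal M),$$
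where $\widetilde I_\alpha(\mathcal M)\le2\log\dim Y$.

Let $\tau$ and $\sigma$ be the uniform averages of the $\rho_R^S$ and of the $\sigma^S$. Then $\tau\otimes\sigma\ge L^{-2}\rho_R^S\otimes\sigma^S$, so $\widetilde D_\alpha(\rho^S\|\tau\otimes\sigma)\le I_0+2\log L$. The Schatten norm is monotone on positive operators and satisfies the triangle inequality. Hence Eq. (8) gives
$$\widetilde D_\alpha(\rho\|\tau\otimes\sigma)\le I_0+(2+\theta^{-1})\log L\le n(C+\gamma/2),$$
once $\delta_0$ is small enough. This choice of $\delta_0$ does not depend on $n$, $m$ or $\Psi$.

**• A transfer for one vector**

Take $\ell=\lceil2^{n(C+\gamma)/2}\rceil^2$. The right side of Eq. (7) is then at most $\epsilon:=2^{-\theta\gamma n/2}$.

Let the parties share $\ell$ copies of a purification $\varsigma$ of $\sigma$, with Bob holding registers $Y_1,\dots,Y_\ell$, each a copy of $Y^{\otimes m}$. The vector $\Psi\otimes\varsigma^{\otimes\ell}$ purifies the second state in Eq. (7). The first state is purified by
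$$\Theta=\ell^{-1/2}\sum_j|j\rangle\otimes(D^{\otimes m}\Psi)_{R\,G^m\,Y_j}\otimes\varsigma^{\otimes(\ell-1)},$$
where the copies of $\varsigma$ occupy Bob's remaining registers in order. In both cases Alice holds the whole purifying system.

By Uhlmann's theorem and the Fuchs–van de Graaf inequality, an isometry on Alice's side maps $\Psi\otimes\varsigma^{\otimes\ell}$ to within $\sqrt{2\epsilon}$ of $\Theta$, up to an ancilla in a fixed state. She then copies $j$ to Bob by coherent dense coding, with a message of dimension $\sqrt\ell\le2^{n(C+\gamma)/2+1}$. Bob moves $Y_j$ to the output position.

These last steps map $\Theta$ to $D^{\otimes m}\Psi\otimes\Phi'$, with $\Phi'=\ell^{-1/2}\sum_j|j\rangle|j\rangle\otimes\varsigma^{\otimes(\ell-1)}$. We have thus obtained a transfer, depending on $\Psi$, with $\|\Delta\Psi\|^2\le2\epsilon$.

**• One transfer for all vectors**

Let $\mathcal K$ be the set of compressions of $\Delta^\dagger\Delta$ to $H_\le$, over all transfers with message dimension $\sqrt\ell$. This set is bounded. It is also convex: two transfers can be run in superposition, controlled by a shared state $\sqrt r\,|00\rangle+\sqrt{1-r}\,|11\rangle$, and their errors then lie in orthogonal subspaces.

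Apply the previous step to a purification of any density operator $\varrho$ on $H_\le$. It gives $K\in\mathcal K$ with $\mathrm{Tr}(\varrho K)\le2\epsilon$. By the minimax theorem, the closure of $\mathcal K$ contains an operator of norm at most $2\epsilon$. Hence some transfer satisfies $\|\Delta\eta\|^2\le3\epsilon\|\eta\|^2$ for all $\eta\in H_\le$. ∎

## B Proof of Proposition 8

The inequality $a\ge C(\omega)$ follows from the converse argument in Theorem 9(b), since a perfect bit has capacity one.

Now let $\omega$ be a mixture of finitely many distinct unitary channels or permutations, and fix $\eta>0$. Consider the following experiment on $\omega^{\otimes n}$.

In the first $k-1$ rounds, probe all copies in parallel with fresh inputs, and estimate which map each copy applies. A given copy applies the same map in every round. So for a large enough $k$, independent of $n$, each estimate is wrong with probability at most $\eta$.

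Before the last round, draw independent uniform messages $\mu_i\in\{1,\dots,\dim\mathcal Y\}$. Encode $\mu_i$ in a basis state in the classical case, or by dense coding in the quantum case. Apply the inverse of the estimated map, and use the result as the $i$-th input. The last output unitary decodes the messages and writes the guesses $\hat\mu_i$ into the memory.

On $\omega^{\otimes n}$, each guess is wrong with probability at most $\eta$. On the simulation, it is therefore wrong with probability at most $2\eta$ for large $n$. For $\eta\le1/4$, Fano's inequality gives
$$I(\mu;\hat\mu)\ge n\big[(1-2\eta)\log\dim\mathcal Y-H_2(2\eta)\big].$$

In the simulation, the global state before the encoding is independent of $\mu$. The encoding and the pre-processing act on Alice's side, and produce a classical string of at most $n(a+b)$ bits. The guesses come from a measurement, chosen according to that string, on Bob's ancilla, the environments of the pads, and the retained halves of the entangled pairs.

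The last round is thus an entanglement-assisted transmission of at most $n(a+b)$ classical bits, so $I(\mu;\hat\mu)\le n(a+b)$. Letting $\eta\to0$ gives $a+b\ge\log\dim\mathcal Y$. ∎
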